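# Metric and delay in merge SOMs with converged weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The merge self-organizing map (MSOM) is known to simulate every finite automaton with delay four, using the $L_1$-norm, a dimension that grows with the automaton, and weights that differ from the inputs. We determine the delay that is needed once the weights have converged, that is, when every winner is unique and its weight equals the current input symbol. Fix a merging parameter $0<\beta<1$ and either an arbitrary norm in dimension at least three or a strictly convex norm in the plane, and allow the context influence to be small. Then the least delay with which converged maps simulate all finite automata is three if the norm is Euclidean and two otherwise. In dimension one, no delay suffices. For the $L_p$-norms with $1\le p<\infty$ and unrestricted dimension, we also characterize the languages recognized with one input per symbol. Finally, every converged map extends to a stable fixed point of averaged winner-only training on a suitable Markov source with additional symbols.

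*Key words:* Self-organizing map, merge context, finite automata, delay, nearest point maps, inner product spaces.

## 1 Introduction

A recursive self-organizing map reads a sequence by selecting one winner per entry, and the winner is all that it remembers. On discrete inputs such a map is a finite automaton whose transitions result from distance comparisons. The geometry of the data space may therefore limit what the map can represent.

Strickert and Hammer [11] obtained two results on the merge SOM. The first concerns learning: with enough neurons and without neighborhood cooperation, there is a stable fixed point at which the weight of the winner is the current input and its context is a fractal code of the past. The second concerns capacity: every finite automaton can be simulated if each letter is replaced by four input vectors. The two results describe different maps. Training uses the Euclidean metric, while the simulation uses the $L_1$-norm. The simulation also writes the next state into the *weight* of a neuron, although the input for which this neuron wins contains no such information. Training would erase these entries.

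We ask what remains of the capacity when the weights are where training puts them. The answer depends on the metric:

- For no norm can such a map count the repetitions of a single symbol.
- It can count the repetitions of a pair of symbols if and only if the norm is not induced by an inner product.
- For every norm in dimension at least three, and every strictly convex norm in the plane, these are the only obstacles to a short delay. All automata can be simulated with delay three in the Euclidean case and with delay two in every other case.

The positive statements use a sufficiently small context influence. For $L_p$-norms, one extra coordinate removes this condition. With the norm and the parameters of [11], delay four in dimension $|S|\cdot|\Sigma|+4$ thereby improves to delay two in dimension four, where $S$ and $\Sigma$ are the states and the alphabet of the automaton.

## 2 Related Work

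Our question comes from the theory of recursive networks, and its answer uses the geometry of normed spaces. We review both.

### *2.1 Capacity of recursive models*

**MSOM** belongs to a family of recursive maps that differ in how they describe the previous time step [6,7]. The closest earlier result is the simulation theorem of [11]. We know of no lower bound on its delay for converged weights, and of no result that separates metrics by capacity.

**RecSOM** feeds back the activation of the whole map. Tiňo, Farkaš and van Mourik [12] relate the suffix structure of its receptive fields to contractivity under constant input.

**Periodic inputs** are a standard tool for negative results. They have been applied to the temporal Kohonen map [11], to recurrent cascade correlation [10], and to linear recurrent networks without negative eigenvalues [5]. Dehghani [2] describes a small winner-take-all circuit that settles under every constant input but cycles under a word of length two.

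### *2.2 Cycles of nearest point maps*

**Symmetric couplings** give rise to an energy function that excludes long cycles, as shown by Goles and Olivos [3] and Kosko [9]. Our Euclidean lower bound adapts this argument. The use of three phases to send signals in one direction through symmetric couplings goes back at least to the parametron [4].

**Periodic projections** onto convex sets in Hilbert space also distinguish two from three. The limit cycles for two sets minimize a functional, and Baillon, Combettes and Cominetti [1] proved that no such functional exists for three or more sets.

**Inner product spaces** have many metric characterizations. We call a norm *Euclidean* if it is induced by an inner product, or equivalently if it satisfies the parallelogram law. We use the following theorem of James [8]: a norm on a real vector space is Euclidean if $\|x+u\|=\|x-u\|$ always implies $\|tx+u\|=\|tx-u\|$ for all real $t$.

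## 3 The Converged Merge SOM

### *3.1 Definition of converged maps*

Fix a norm on $\mathbb R^d$, an exponent $p\ge1$, and a merging parameter $0<\beta<1$. A map has finitely many neurons $i$, with weights $w^i\in\mathbb R^d$ and contexts $c^i\in\mathbb R^d$, and a context influence $0<\alpha<1$. The *descriptor* of neuron $j$ is
$$m^j=(1-\beta)\,w^j+\beta\,c^j .$$
If $j$ was the last winner and $x$ is presented, the next winner minimizes
$$(1-\alpha)\,\|x-w^i\|^p+\alpha\,\|m^j-c^i\|^p .$$
This covers both distances used in [11]. For the $L_p$-norm we always take the exponent $p$. The lattice plays no role, so the results also apply to merging neural gas.

**Definition 1** *A map is* converged *on a finite set $X\subset\mathbb R^d$ of symbols if all weights lie in $X$ and, for every last winner $j$ and every $a\in X$, the next winner $\tau(j,a)$ is unique and has weight $a$. The map* counts *a word $s$ over $X$ if the induced function $j\mapsto\tau(j,s)$ has a cycle of length greater than one.*

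The neurons of weight $a$ form the *class* $N_a$, and $\tau(j,a)$ is the member of $N_a$ whose context is nearest to $m^j$. The definition places no further condition on the contexts. Their convergence is treated in Section 3.3.

**Definition 2** *A converged map* simulates *a finite automaton with alphabet $\Sigma$, states $S$ and transition function $\delta$* with delay $k$ *if there are an encoding $\mathrm{enc}:\Sigma\to X^k$, a start neuron and a set of accepting neurons such that a word is accepted exactly when its encoding leads from the start neuron to an accepting neuron.*

This is the notion of [11], except that we start from the descriptor of a neuron and permit several accepting neurons. Our lower bounds concern cycles, so they hold for any initial context.

### *3.2 Dependence of the capacity on the metric*

We first identify the short words that can be counted.

**Theorem 1** *For every norm on $\mathbb R^d$ and every $0<\beta<1$ the following holds.*

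*(a) No converged map counts a word of length one.*

*(b) Some converged map counts a word of length two if and only if the norm is not Euclidean. In that case four neurons suffice, for small $\alpha$.*

*(c) If $d=1$, no converged map counts any word.*

The proof is given in Appendix A. Under the input $abab\ldots$, and after a shift of coordinates, the cost of passing from context $z$ to context $z'$ is governed by $\|\beta z-z'\|$. For $\beta=1$ this would be symmetric in every norm. For $\beta<1$, an inner product still lets us restore the symmetry by adding a term that depends only on $z$. Part (b) shows that no other norm admits such an energy.

Part (a) has a concrete consequence for DNA: a converged map that receives one vector per nucleotide cannot keep track of the reading frame on all sequences, whatever its size.

Our main result shows that these obstacles determine the delay.

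**Theorem 2** *Let $0<\beta<1$. Consider an arbitrary norm on $\mathbb R^d$ with $d\ge3$, or a strictly convex norm on $\mathbb R^2$. The least $k$ such that every finite automaton is simulated with delay $k$ by some converged map is*
$$k=\begin{cases}3&\text{if the norm is Euclidean,}\\ 2&\text{otherwise.}\end{cases}$$
*At most $|S|\,(|\Sigma|+1)^2$ neurons are needed, and every sufficiently small $\alpha$, depending on the automaton, can be used. For $d=1$ there is no such $k$.*

The proof is given in Appendix B. A weighted or Mahalanobis metric is Euclidean, so it does not shorten the delay. In dimension at least three, any departure from the Euclidean norms does, however slight.

For $L_p$-norms, every $\alpha\in(0,1)$ can be used at the price of one coordinate, by the remark after Lemma 1. The proof then gives the following sizes.

| norm | dimension, small $\alpha$ | dimension, any $\alpha$ | delay | neurons |
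|---|---|---|---|---|
| $L_2$ | 2 | 3 | 3 | $\lvert S\rvert(\lvert\Sigma\rvert+2)$ |
| $L_1$ | 3 | 4 | 2 | $\lvert S\rvert(\lvert\Sigma\rvert+1)$ |
| $L_p$, $1<p<\infty$, $p\ne2$ | 2 | 3 | 2 | $\lvert S\rvert(\lvert\Sigma\rvert+1)^2$ |

Applications normally present one vector per letter, which is delay one. For $L_p$-norms we can describe this case exactly. An automaton *counts* a word $s$ if $\delta(\cdot,s)$ has a cycle of length greater than one.

**Theorem 3** *Fix $1\le p<\infty$ and $\alpha,\beta\in(0,1)$. A minimal automaton is simulated with delay one by a converged map with the $L_p$-norm, in some dimension, if and only if*

- *for $p\neq2$, it counts no word of length one;*
- *for $p=2$, it counts no word of length one or two.*

*In that case $|S|\cdot|\Sigma|$ neurons suffice.*

The proof is given in Appendix C.

### *3.3 Compatibility with training*

The contexts in these constructions are set by hand. We now show that requiring them to be stationary under training does not increase the delay, provided that the source may be chosen.

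Let a converged map be driven by a first-order Markov source on $X$. The winners then form a Markov chain. Suppose that this chain is irreducible, so that no neuron is idle. Let $\pi$ be its stationary distribution, and let $Q_{ij}$ be the stationary probability that the previous winner was $j$, given that the present one is $i$.

Winners are unique, so small changes of weights and contexts affect neither $\pi$ nor $Q$. Near the map, the averaged Hebbian updates without neighborhood cooperation are therefore
$$\dot w^i=\gamma_1\pi_i\,(a-w^i),\qquad \dot c^i=\gamma_2\pi_i\Big(\sum_jQ_{ij}m^j-c^i\Big)\qquad(i\in N_a),$$
with learning rates $\gamma_1,\gamma_2>0$. We call the map *trained* if
$$c^i=\sum_jQ_{ij}\,m^j\quad\text{for all } i. \tag{1}$$
A trained map is an exponentially stable fixed point of the averaged updates. Indeed, the system is affine and block triangular, and the Gershgorin discs of $-\mathrm{diag}(\pi)(I-\beta Q)$ lie in the open left half-plane.

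**Theorem 4** *Let a map be converged on $X$, for any norm. Then there are a finite set $X'\supseteq X$ in the same space, a Markov source on $X'$ with positive transition probabilities and, for all sufficiently small $\alpha$, a trained map whose transition table contains that of the given map. In particular, the least delays in Theorem 2 are the same for trained maps, if the source may depend on the automaton.*

The proof is given in Appendix D. The theorem asserts local stability, and does not say that training from a random start finds this map. The extra symbols cannot always be omitted. If $X'$ has two elements, (1) places all contexts on the line through them, and then no word is counted, by Theorem 1(c).

## 4 Examples

The following three maps can be checked by hand.

### *4.1 Counting pairs with the $L_1$-norm*

Let $\beta=1/2$ and $z_0=(6,9)$, $z_1=(16,6)$, $z_2=(2,3)$, $z_3=(0,18)$. Assign $z_0,z_2$ to a symbol $a$ and $z_1,z_3$ to a symbol $b$. With indices modulo four, the relevant distances are:

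| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\lVert\beta z_k-z_{k+1}\rVert_1$ | 14.5 | 6 | 17.5 | 6 |
| $\lVert\beta z_k-z_{k-1}\rVert_1$ | 16.5 | 8 | 19.5 | 8 |

Take a large common multiple of these points as contexts, and take $\alpha$ small. On the input $abab\ldots$ the winners have period four. No converged Euclidean map of any size or dimension behaves in this way.

### *4.2 A counter that is stable under white noise*

Counting does not always need a specially designed source. Draw the symbols $a_k=\exp(2\pi \mathrm ik/7)$ independently and uniformly in the Euclidean plane, and let $\beta=3/4$. Give $a_k$ two neurons with contexts $\pm\,\mathrm i\,a_kT(1-\beta)/\beta$, and take $\alpha$ small.

If $a_l$ follows $a_k$, the new sign is that of $\sin\theta\pm T\cos\theta$, where $\theta=2\pi(k-l)/7$. Suppose that $\tan(\pi/7)<T<\tan(2\pi/7)$. Then the sign is kept for $l=k$, is reversed for $l\equiv k\pm3$, and is otherwise determined by $k-l$.

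The winner chain is irreducible, and by symmetry its stationary distribution is uniform. The right-hand sides of (1) for the two neurons of $a_l$ are mirror images in $\mathbb Ra_l$ with average zero. Thus (1) reduces to
$$T=\frac\beta7\sum_{\theta}\max(|\sin\theta|,T|\cos\theta|)=\frac\beta7\Big(T+2T\cos\frac\pi7+2\sin\frac{2\pi}7+2\sin\frac{4\pi}7\Big).$$
The solution $T\approx0.538$ lies in the required interval, which is about $(0.482,1.254)$. So this map is trained. It counts $a_3a_6a_2a_5a_1a_4a_0$, because each repetition reverses the sign seven times.

### *4.3 A neuron shared by two symbols*

The assumption on the weights cannot be replaced by stationarity alone. Let $d=1$, $p=2$, $\alpha=0.8$ and $\beta=0.5$, and present fair independent bits. Take three neurons with $(w,c)=(0,0.6)$, $(1,0.6)$ and $(0.5,0.3)$. Their descriptors are $0.3$, $0.8$ and $0.4$.

The first neuron is always followed by the third. The other two are followed by the neuron whose weight is the input. Each neuron wins with frequency $1/3$, and all mean updates vanish. Nevertheless, the first and third neurons alternate on the input $000\ldots$.

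## 5 Conclusions

For a merge SOM whose weights equal the input symbols, the metric decides how many steps are needed per transition of an automaton. In dimension at least three, and in strictly convex planes, the number is three for Euclidean norms and two for all others, provided that the context influence may be small. The same values hold at stable fixed points of training on suitable sources.

One geometric case is left open. In planes whose unit circle contains a segment, such as the $L_1$-plane, Theorem 1 gives a counter of pairs, but we do not know whether a fixed delay suffices for all automata. It also remains to be seen how often training from a random start reaches a map that counts.

## A Proof of Theorem 1

The first lemma separates the geometry of the contexts from the choice of symbols. Suppose that every symbol of a finite set $X\subset\mathbb R^d$ has a finite nonempty class of neurons, and that every neuron $i$ carries a point $z^i$. Write $j\to i$ if $z^i$ is strictly closer to $\beta z^j$ than the point of every other neuron in the class of $i$. We use the same arrow for the points themselves.

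**Lemma 1** *There are contexts such that, for all sufficiently small $\alpha$, the map with these classes is converged and satisfies $\tau(j,w^i)=i$ whenever $j\to i$.*

*Proof.* Put $c^i=Rz^i$. Then $(m^j-c^i)/R$ tends to $\beta z^j-z^i$ as $R\to\infty$, so the required strict inequalities hold for large $R$.

In a tie $\|m^j-c^i\|=\|m^j-c^{i'}\|$ with $i\ne i'$, we may assume $i\ne j$. With the other contexts fixed, the tie confines $c^i$ to a sphere. Ties thus form a null set, and a small perturbation removes all of them. Finally, for small $\alpha$ every neuron with the correct weight beats every neuron with a wrong weight. $\square$

*Remark.* For the $L_p$-norm one can instead append a coordinate. After removing ties, use the symbols $(0,1),(0,2),\ldots$ and the contexts $(\varepsilon z^i,0)$. The new coordinate adds the same amount to the context term of every competitor. For any given $\alpha$, the conclusion then holds for small $\varepsilon$.

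**Lemma 2** *If the norm is not Euclidean, there are points $z_0,\dots,z_3$ with $z_0=\beta z_3$ and*
$$\|\beta z_k-z_{k+1}\|<\|\beta z_k-z_{k-1}\|\quad\text{for all } k \bmod 4. \tag{2}$$

*Proof.* Let $g(x,u)=\|x+u\|-\|x-u\|$. This function is odd in each argument, and it is positive exactly when $x$ is closer to $u$ than to $-u$. By James's theorem and oddness, there are $x$, $u$ and $t>0$ with $g(x,u)=0<g(tx,u)$. Here $x+u\ne0$, since otherwise $x=u=0$. Shrinking $x+u$ slightly while keeping $x-u$ fixed gives
$$g(x,u)<0<g(tx,u). \tag{3}$$

We may also assume that $\|u-v\|<\|u\|$ for some multiple $v$ of $x$. If there is no such multiple, pass to $x'=x+\varepsilon u$ and $u'=u+\varepsilon x$. This preserves (3) for small $\varepsilon>0$, and
$$\|u'-\varepsilon x'\|=(1-\varepsilon^2)\|u\|<\|u\|\le\|u'\|.$$

By (3), the signs of $g(\cdot,u)$ at the four points $\pm x,\pm tx$ alternate along the line $\mathbb Rv$. Hence $g(y,u)>0>g(y+Tv,u)$ for some $y$ and some $T>0$. Put $h=Tv/n$ with an integer $n\ge T/(2\beta^2)$. Convexity gives
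$$\|u-h/(2\beta^2)\|<\|u\|. \tag{4}$$

Keep $h$ fixed. Each equation $g(y+lh,u)=0$ defines a null set of pairs $(y,u)$, because it equates the norms of the two independent variables $y+lh\pm u$. So we can perturb $(y,u)$, preserving (4) and the signs at $l=0$ and $l=n$, until none of these values vanishes for $0\le l\le n$. After replacing $y$ by a suitable $y+lh$, we have
$$g(y,u)>0>g(y+h,u). \tag{5}$$

Solve $\beta^2(c-u)=c+y$ for $c$, and set
$$z_1=c+u,\qquad z_3=c-u,\qquad z_0=\beta z_3,\qquad z_2=z_0+h/\beta .$$
Then $\beta z_0=c+y$ and $\beta z_2=c+y+h$, so (5) gives (2) for $k=0$ and $k=2$. Since $\beta z_1=z_0+2\beta u$, the case $k=1$ is (4). The case $k=3$ holds because $\beta z_3=z_0\ne z_2$. $\square$

We now prove the three parts of the theorem.

(a) Let $j\in N_a$ and $i=\tau(j,a)\ne j$. Since $i$ beats $j$,
$$\|c^i-a\|\le\|c^i-m^j\|+\|m^j-a\|<\|c^j-m^j\|+\|m^j-a\|=\|c^j-a\|.$$
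Every change of winner moves the context closer to $a$, which excludes cycles of length greater than one.

(b) If the norm is not Euclidean, apply Lemma 1 to the classes $\{z_0,z_2\}$ and $\{z_1,z_3\}$ from Lemma 2.

Now let the norm be Euclidean, and let $I_t$ be the winners on the input $abab\ldots$, where $a=b$ is allowed. Put
$$\hat a=\frac{b+\beta a}{1+\beta},\qquad \hat b=\frac{a+\beta b}{1+\beta}.$$
Then $(1-\beta)a+\beta\hat a=\hat b$ and $(1-\beta)b+\beta\hat b=\hat a$. Let $y_t=c^{I_t}-\hat a$ at odd times and $y_t=c^{I_t}-\hat b$ at even times.

At time $t+1$, the winner has context distance $\|\beta y_t-y_{t+1}\|$. Its competitor $I_{t-1}$ belongs to the same class and has context distance $\|\beta y_t-y_{t-1}\|$. The function
$$E(y,y')=\|\beta y-y'\|^2+(1-\beta^2)\|y\|^2=\|y\|^2+\|y'\|^2-2\beta\langle y,y'\rangle$$
is symmetric. Therefore $E(y_t,y_{t+1})\le E(y_{t-1},y_t)$, with equality only if $I_{t+1}=I_{t-1}$. Only finitely many values occur, so $I_{t+1}=I_{t-1}$ for all large $t$.

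(c) On a line, the nearest context in a class is a nondecreasing function of the descriptor. Within a class, the descriptor is an increasing function of the context. Hence $\tau(\cdot,s)$ preserves the order of contexts in the class of the last symbol of $s$. Every cycle lies in this class, and its members have distinct contexts because winners are unique. An order-preserving function has no cycle of length greater than one. $\square$

## B Proof of Theorem 2

A map that recognizes the words of even length over $\{\sigma\}$ must count $\mathrm{enc}(\sigma)$. The lower bounds and the statement for $d=1$ thus follow from Theorem 1.

For the upper bounds, let $S=\{1,\dots,n\}$. By Lemma 1 it suffices to construct points with the right arrows, and we may do so in any subspace. Step ⟨1⟩ reduces the problem to two cases. Step ⟨2⟩ treats the first, and steps ⟨3⟩ to ⟨5⟩ treat the second together with the Euclidean case.

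**⟨1⟩ Choice of a subspace.** A three-dimensional normed space has a *facet* if there is a linear functional $\phi\le\|\cdot\|$ for which the convex set $F=\{x:\phi(x)=\|x\|=1\}$ is two-dimensional. We claim that a non-Euclidean space of dimension at least three contains a three-dimensional subspace with a facet or a strictly convex non-Euclidean plane.

Take $u_1,u_2$ that violate the parallelogram law. They are linearly independent. Add a third independent vector $u_3$, and suppose that the span has no facet. The plane $E_{a,b}$ spanned by $u_1+au_3$ and $u_2+bu_3$ is non-Euclidean for all $(a,b)$ near zero.

If $E_{a,b}$ is not strictly convex, the norm is linear on a two-dimensional cone in it, and on the opposite cone. Hence there are rationals $r<r'$ such that the norm is affine on the segment joining
$$u_1+ru_2+\xi u_3\quad\text{and}\quad u_1+r'u_2+\xi'u_3,\qquad\text{where }(\xi,\xi')=(a+br,\;a+br').$$
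For fixed $r,r'$, let $Z$ be the closed set of pairs $(\xi,\xi')$ with this property.

Two distinct members of $Z$ with the same sum $\xi+\xi'$ would give two non-collinear segments with a common midpoint. A functional $\phi\le\|\cdot\|$ that equals the norm at this midpoint would equal it on both segments, and hence on their convex hull. This would produce a facet. So $Z$ meets every line $\xi+\xi'=\text{const}$ at most once, and it is a null set by Fubini's theorem. There are countably many pairs $r,r'$, so almost every $E_{a,b}$ is strictly convex. This proves the claim.

**⟨2⟩ Spaces with a facet.** Choose a relative boundary point $e$ of $F$ at which $F$ has a unique supporting line within the plane $\phi=1$. Let $u$ be the direction of that line, and let $v\in\ker\phi$ point to the side containing $F$. For fixed real numbers $s,t$ we have
$$\|Re+su+tv\|\;\begin{cases}=R&\text{if } t>0\text{ and } R \text{ is large enough},\\ >R&\text{if } t<0\text{ and }R>0.\end{cases}\tag{6}$$
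Indeed, $e+(su+tv)/R$ lies in $F$ in the first case and outside $F$ in the second.

Use $\mathrm{enc}(\sigma)=(x_\sigma,y)$ with distinct symbols, and put $z=Re/(1-\beta^2)$. The class of $y$ consists of the points $b_q$, and the class of $x_\sigma$ of the points $a_{q,\sigma}$, where $q\in S$ and
$$b_q=z+qu+\theta qv+\eta qe,\qquad a_{q,\sigma}=\beta z+\beta qu+\frac\theta\beta\Big(\delta(q,\sigma)-\frac12\Big)v .$$

The difference $\beta b_q-a_{q',\sigma}=\beta(q-q')u+O(\theta+\eta)$ does not depend on $R$. Fix $\theta>0$ so small that $b_q\to a_{q,\sigma}$ for all $q,\sigma$ and all small $\eta\ge0$.

Next, with $f=\delta(q,\sigma)$,
$$b_{q'}-\beta a_{q,\sigma}=(R+\eta q')\,e+(q'-\beta^2q)\,u+\theta\,(q'-f+\tfrac12)\,v .$$
Fix $R$ so large that (6) applies to all these vectors. For $q'\ge f$ the norm is $R+\eta q'$. For $q'<f$ it exceeds $R$ at $\eta=0$, so it exceeds $R+\eta f$ for small $\eta>0$. For such $\eta$ we obtain
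$$b_q\to a_{q,\sigma}\to b_{\delta(q,\sigma)}.$$
This is a simulation with delay two and $n(|\Sigma|+1)$ neurons.

**⟨3⟩ A coarse cycle in a strictly convex plane.** Let $K=3$ if the plane is Euclidean and $K=4$ otherwise. We choose points $z_0,\dots,z_{K-1}$ with $z_0=\beta z_{K-1}$, and put $e_k=z_k-\beta z_{k-1}$ for $1\le k<K$. Since $\beta^K\ne1$, the correspondence between $(z_1,\dots,z_{K-1})$ and $(e_1,\dots,e_{K-1})$ is a linear bijection. We require:

(i) The norm is differentiable at each $e_k$. Let the line $T_k$ be the kernel of its derivative there.

(ii) $e_{k+1}\notin T_k$ for $1\le k\le K-2$.

(iii) For nonzero $t\in T_{K-1}$, the point of $\mathbb Re_1$ nearest to $t$ is not zero.

For $K=3$, take $e_1=(1,0)$ and $e_2=(1,1)$ in orthonormal coordinates.

For $K=4$, start from Lemma 2 and perturb the $e_k$ so slightly that (2) persists. A planar norm is differentiable outside countably many lines through zero. By strict convexity, non-parallel points of differentiability have different kernels. Each of the following choices therefore excludes only countably many directions:

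- Choose $e_3$ so that the norm is differentiable at $e_3$ and at the nonzero points $t\in T_3$.
- Choose a point of differentiability $e_1$ outside the kernel of the derivative at $t$. This gives (iii).
- Choose a point of differentiability $e_2\notin T_1$ with $e_3\notin T_2$. This gives (ii).

Let $P_k$ be the projection onto $T_k$ along $e_k$. By (i), for $x=e_k+\varepsilon h+o(\varepsilon)$,
$$\|e_k\|\,\frac{x}{\|x\|}=e_k+\varepsilon P_kh+o(\varepsilon). \tag{7}$$
Choose a nonzero $t_1\in T_1$ and put $t_{k+1}=2\beta P_{k+1}t_k$. These vectors are nonzero by (ii). Let $\lambda e_1$ be the point of $\mathbb Re_1$ nearest to $\beta t_{K-1}$. It is unique by strict convexity, and $\lambda\ne0$ by (iii).

**⟨4⟩ Layers.** We replace each $z_k$ by a finite *layer* of points that tend to $z_k$ as $\varepsilon\downarrow0$. For $k\ge1$, a point of layer $k$ has *label* $l$ if it equals $z_k+\varepsilon lt_k+o(\varepsilon)$. Points with different labels are distinct for small $\varepsilon$.

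We use the radial projection
$$\Pi_{\omega,\rho}(x)=\omega+\rho\,\frac{x-\omega}{\|x-\omega\|}.$$
If $0<\|x-\omega\|<\rho$, this is the *unique* point nearest to $x$ on the circle with center $\omega$ and radius $\rho$. Indeed, every point of the circle has distance at least $\rho-\|x-\omega\|$ from $x$, and strict convexity permits equality only on the ray from $\omega$ through $x$.

*Layer 1 holds the state.* Put $M=1+|\lambda|\,n\,|\Sigma|$, $\omega_1=\beta z_0-\varepsilon Me_1$ and $\rho_1=(1+\varepsilon M)\|e_1\|$. The layer consists of the points
$$b_q=\Pi_{\omega_1,\rho_1}(\omega_1+e_1+\varepsilon qt_1),\qquad q\in S.$$
By (7), $b_q$ has label $q$.

*A layer $k\ge2$ adds a constant $s$ to the label.* Put $\omega=\beta z_{k-1}-e_k-\varepsilon st_k$ and $\rho=2\|e_k\|$. For each point $z$ of layer $k-1$, include the point $\Pi_{\omega,\rho}(\beta z)$. If $z$ has label $l$, then
$$\beta z-\omega=e_k+\varepsilon(\beta lt_{k-1}+st_k)+o(\varepsilon),$$
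and by (7) the new point has label $l+s$. If the labels in layer $k-1$ are distinct, the new point is the unique point of its layer nearest to $\beta z$, for small $\varepsilon$. We call $s$ the *shift* of the layer.

*Layer 0 applies an arbitrary function.* Suppose that layer $K-1$ has distinct labels in $\{1,\dots,n|\Sigma|\}$, and let $f$ map these labels to $S$. For each label $l$ define $a_l$ by
$$\beta a_l=\omega_1+\varepsilon\,(M+\beta\lambda l)\,\big(e_1+\varepsilon f(l)\,t_1\big).$$
Then $a_l=z_0+\varepsilon\lambda le_1+O(\varepsilon^2)$. If $z$ has label $l$ in layer $K-1$, we get
$$\|\beta z-a_{l'}\|=\varepsilon\,\|l\beta t_{K-1}-l'\lambda e_1\|+o(\varepsilon).$$
By the choice of $\lambda$, the unique minimum for small $\varepsilon$ is at $l'=l$.

Moreover, $\beta a_l-\omega_1$ is a positive multiple of $b_{f(l)}-\omega_1$ and has length $O(\varepsilon)$. Hence the unique point of layer 1 nearest to $\beta a_l$ is $b_{f(l)}$. In other words, $f(l)$ is stored in a displacement of order $\varepsilon^2$, which does not disturb the selection of $a_l$ and is magnified in the next step.

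**⟨5⟩ Assembly.** For $K=3$, use $\mathrm{enc}(\sigma)=(x_\sigma,y,y')$. The class of $x_\sigma$ is layer 0 with $f=\delta(\cdot,\sigma)$. The class of $y$ is layer 1, and the class of $y'$ is layer 2 with shift zero. Reading $\mathrm{enc}(\sigma)$ leads from label $q$ to label $\delta(q,\sigma)$ in layer 2. This is a simulation with delay three and $n(|\Sigma|+2)$ neurons.

For $K=4$, identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$ and use $\mathrm{enc}(\sigma)=(x_\sigma,y)$. The class of $x_\sigma$ consists of a copy of layer 2 with shift $n\sigma$ and a copy of layer 0 with
$$f(q+n\sigma')=\delta(\delta(q,\sigma'),\sigma).$$
The class of $y$ consists of layers 1 and 3. Layer 3 has shift zero and is formed from the union of all copies of layer 2, whose labels are distinct.

Each class now contains two layers. For small $\varepsilon$, (2) ensures that a point of layer $k$ is followed by a point of layer $k+1$ modulo four, so step ⟨4⟩ determines the arrows.

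Start in layer 1 at the initial state. After an even number of letters, the winner lies in layer 1 and its label is the current state. After an odd number, it lies in layer 3 with a label $q+n\sigma$, and the current state is $\delta(q,\sigma)$. Declare a neuron accepting if the state that it determines is accepting. This is a simulation with delay two and $n(|\Sigma|+1)^2$ neurons. $\square$

## C Proof of Theorem 3

Let $s$ be a word of one of the stated lengths, and let $r$ be any word. By Theorem 1, a simulating map has the same winner after $rs^k$ and $rs^{k+1}$ for large $k$. These words thus have the same accepted continuations, so they lead to the same state of the minimal automaton. Hence the automaton does not count $s$.

For the converse, take the classes $N_a=S\times\{a\}$ for $a\in\Sigma$, and write $\ell(j)$ for the letter of neuron $j$. We realize the table
$$\tau((q,a),b)=(\delta(q,b),b).$$
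Call a function of $(j,i)$ a *bias* if it has the form $B(\ell(j),i)+B'(j,\ell(i))$. Biases can be chosen independently on each block $N_a\times N_b$. Call a cost function *admissible* if, for some vectors $\zeta^i$,
$$D(j,i)=\|\beta\zeta^j-\zeta^i\|_p^p+B(\ell(j),i)+B'(j,\ell(i)).$$
Nonnegative combinations of admissible costs are admissible, by scaling and concatenating the vectors.

**⟨1⟩ From costs to maps.** Suppose that $D$ is admissible and that $\tau(j,b)$ is the unique minimizer of $D(j,\cdot)$ on $N_b$, for all $j$ and $b$.

Let $v^a\in\{\pm1\}^{\Sigma\cup\{*\}}$ have entry $+1$ exactly at $a$ and at $*$. These vectors are linearly independent. With $\kappa=p(1-\beta)^{p-1}$, we can therefore choose vectors $\xi^i$ such that $-\kappa\langle v^a,\xi^i\rangle=B(a,i)$ for all $a$.

Encode $a$ by $(v^a,0)$, use this vector as the weight on $N_a$, and put $c^i=(\varepsilon\xi^i,\varepsilon^{1/p}\zeta^i)$. Expansion in $\varepsilon$ gives
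$$\|m^j-c^i\|_p^p=(|\Sigma|+1)(1-\beta)^p+\varepsilon\Big(D(j,i)-B'(j,\ell(i))+\kappa\beta\langle v^{\ell(j)},\xi^j\rangle\Big)+O(\varepsilon^2).$$
For small $\varepsilon$, the weight term selects the class and $D$ selects the winner within it. The map is converged and has table $\tau$. It remains to construct $D$.

**⟨2⟩ Transitions between different letters.** In this step we disregard the diagonal blocks $N_a\times N_a$. Fix $j_0\in N_a$ and $i_0\in N_b$ with $a\ne b$. Let $\zeta$ equal $s_1$ at $j_0$ and $s_0$ on the rest of $N_a$. Let it equal $t_1$ at $i_0$ and $t_0$ on the rest of $N_b$, and let it vanish elsewhere.

Write $G(s,t)=\|\beta s-t\|_p^p$. Up to a bias, the resulting cost is $-A$ at $(j_0,i_0)$, is $-A'$ at $(i_0,j_0)$, and is zero elsewhere, where
$$A=G(s_1,t_0)+G(s_0,t_1)-G(s_0,t_0)-G(s_1,t_1),$$
$$A'=G(t_1,s_0)+G(t_0,s_1)-G(t_0,s_0)-G(t_1,s_1).$$
The scalars $s_0=t_0=0$ and $s_1=t_1=1$ give $A=A'=1+\beta^p-(1-\beta)^p>0$. So we can lower the two entries by any common amount.

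For $p\ne2$, apply Lemma 2 in the $L_p$-plane and take $(s_0,t_0,s_1,t_1)=(z_0,z_1,z_2,z_3)$. Then (2) gives $A>0>A'$. Adding a multiple of the symmetric cost cancels the entry at $(i_0,j_0)$, so we can lower the entry at $(j_0,i_0)$ alone. Do this for every required transition between different classes.

For $p=2$, fix two different letters $a,b$. Define $\psi$ as $\tau(\cdot,b)$ on $N_a$ and as $\tau(\cdot,a)$ on $N_b$. The automaton does not count $ab$, so all cycles of $\psi$ have length two. Let $h(j)$ be the number of steps from $j$ to a cycle. For every $j\in N_a\cup N_b$, lower the entries at $(j,\psi(j))$ and $(\psi(j),j)$ by $2^{-h(j)}$.

In row $j$, the entry at $\psi(j)$ is now at most $-2^{-h(j)}$. Any other nonzero entry of this row in the same block belongs to a neuron $i$ with $\psi(i)=j$ that is not on a cycle. That entry equals $-2^{-h(j)-1}$. So $\psi(j)$ is the unique minimizer. Repeat this for every pair of letters.

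**⟨3⟩ Repetition of a letter.** Fix $a$ and let $\psi=\tau(\cdot,a)$ on $N_a$. All cycles of $\psi$ are fixed points. Let $h(j)$ be the number of steps from $j$ to a fixed point. If $\zeta$ vanishes outside $N_a$, its cost is a bias on every block other than $N_a\times N_a$. We can therefore modify this block alone.

First take $\zeta^j=\beta^{-h(j)}$ on $N_a$. The cost
$$D_1(j,i)=|\beta^{1-h(j)}-\beta^{-h(i)}|^p$$
is minimized exactly by the neurons $i$ with $h(i)=\max(h(j)-1,0)$.

Next, for each $j_0\in N_a$, let $\zeta$ be the indicator function of $\{j_0,\psi(j_0)\}$. Up to a bias and a positive factor, the sum of these costs is
$$D_2(j,i)=-\big|\{j_0\in N_a:\ \{j,i\}\subseteq\{j_0,\psi(j_0)\}\}\big|.$$
Among the minimizers of $D_1(j,\cdot)$, only $\psi(j)$ has $D_2(j,\cdot)<0$. So $\psi(j)$ is the unique minimizer of $MD_1+D_2$ in row $j$, for large $M$. A sufficiently large multiple of this cost overrides whatever step ⟨2⟩ left on $N_a\times N_a$. Doing this for every $a$ completes $D$. $\square$

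## D Proof of Theorem 4

Perturb the contexts, without changing $\tau$, so that each $c^i$ has a unique nearest neuron in every class. As in Lemma 1, this excludes only a null set. In the class of $i$, that neuron is $i$ itself.

Let $\bar m$ be the average of all descriptors. For each neuron $i$, add a new class with a single neuron $i'$, whose weight and context are
$$y^i=\frac{c^i-\beta\bar m}{1-\beta},\qquad c^{i'}=\bar m .$$
Then $m^{i'}=c^i$. For the moment, treat the $y^i$ as formally distinct new symbols. Selecting the nearest context within each class defines a transition table without ties that extends $\tau$.

Let $P_0$ be the source that follows each old symbol by a uniformly chosen $y^i$, and follows $y^i$ by $w^i$. The winner chain moves from any old neuron to a uniformly chosen $i'$, and from $i'$ to $i$. It is irreducible and has the uniform stationary distribution. Equation (1) holds, because it reads $c^i=m^{i'}$ and $c^{i'}=\bar m$.

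Let $P_\varepsilon$ follow $P_0$ with probability $1-\varepsilon$ and choose a uniformly random symbol otherwise. With the table fixed, the winner chain remains irreducible, so $Q$ is continuous at $\varepsilon=0$. The unique solution of (1),
$$c=(1-\beta)(I-\beta Q)^{-1}Qw,$$
is therefore continuous in $\varepsilon$ and in the weights.

Choose a small $\varepsilon>0$, and move the $y^i$ slightly so that all symbols are distinct vectors. The solution of (1) then induces the same table within the classes, since all comparisons were strict. For small $\alpha$ the map is converged, and hence trained for $P_\varepsilon$. $\square$
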